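# A NEARLY SHARP MEMORY THRESHOLD FOR A CLASS OF BALL CENTER METHODS IN LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study methods that solve a linear program in $n$ variables by means of exact Euclidean ball centers, without rescaling. One move may optimize over the affine hull of any $k$ earlier centers, enlarged by directions from a prescribed family. For instance, the directions may be the objective vector and any $\lfloor n/2\rfloor-1$ facet normals. For sufficiently large $n/k$, we construct problems with fewer than $2n$ constraints and polynomial encoding length on which every such method, started at the ball center, needs
$$2^{\Omega(\max\{n/k^2,\ \sqrt{n/k}\})}$$
moves. This bound is superpolynomial whenever $k=o(n/\log^2 n)$, whereas $2n$ moves always suffice for $k=n+1$. The lower bound carries over to the ball center algorithm for multiobjective linear programming, even if all these moves are added to it.

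**Keywords:** Linear programming, multiobjective linear programming, ball center of a polytope, sphere method, lower bound.

**MSC(2010):** Primary: 90C05; Secondary: 90C29, 90C60.

## 1. Introduction

Multiobjective linear programming (MOLP) models decisions in which several linear criteria compete over a polyhedron [8]. One way to reach a satisfactory solution is to compute a center of the feasible region, cut away points with poor objective values, and repeat. The idea goes back to Huard [10]. Renegar [18] proved that, with suitably weighted analytic centers, it gives a polynomial algorithm for linear programming (LP). Trafalis and Alkahtani [19] and Aghezzaf and Ouaderhman [1] designed interactive MOLP methods based on centers.

Murty [14] proposed using the center of a largest inscribed ball. Murty and Oskoorouchi [16, 17] developed this proposal into the sphere methods, which are intended to need little or no matrix inversion. After each centering step, these methods search along inexpensive directions, such as the objective vector, its projections on facets, and the line through the last two centers. Dehmiry and Yaghoobi [7] used ball centers to find a solution of a MOLP problem that reflects the decision maker's targets. They proved convergence and reported good performance on random problems.

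The basic question about this approach is whether ball centers and inexpensive search directions can together give a polynomial number of steps. For problems with $m$ constraints, a bound of $O(m)$ iterations was claimed for a version of the sphere method in [14]. Mirzaian found an error in the proof, and Murty [15], who reports this, gave a new argument for the claim. Whatever holds for a particular version, one may hope to accelerate it by combining more centers or by searching larger subspaces.

The classical lower bounds do not address this possibility. Murty [13] showed that a parametric LP can have exponentially many breakpoints; see Amenta and Ziegler [4] for related constructions. Morin et al. [12] proved that the gravitational method is exponential when its ball has a fixed radius. Allamigeon et al. [2, 3] obtained exponential bounds for path-following interior point methods, on problems of exponential encoding length. These results concern methods that stay on or near a prescribed path. A search over the affine hull of several centers can leave the path and skip large parts of it.

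Here we determine, up to a factor of order $\log^2 n$, how many centers must be combined in one move. We consider a class of methods that use exact centers, do not rescale the space, and obtain their other directions from prescribed formulas. In its standard form, the class permits a search over the span of the objective vector and any $\lfloor n/2\rfloor-1$ facet normals. We prove that:

- no constant number of centers avoids exponentially many moves;
- $o(n/\log^2 n)$ centers do not give polynomially many moves;
- $n+1$ centers give at most $2n$ moves.

The lower bounds hold on problems of polynomial encoding length, even if every choice in the method is made with full knowledge of the problem.

The proof has two parts. First, the curve computed by any circuit of maximum gates is realized, up to a projective change, as a path of ball centers. Representations of piecewise affine functions by parametric LPs were studied earlier by Hempel et al. [9]. Second, we design a curve from which no $k$ points can be extrapolated usefully. This part uses polynomial hashing [20], the principle of superimposed codes [11], and the collision count of Berinde et al. [6]. It also uses the bit extraction and shifted grid techniques for neural networks [5, 21].

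Section 2 collects the basic facts about ball centers, and Section 3 defines the class of methods. Section 4 constructs a polytope with a prescribed path of centers. The main results are proved in Section 5 and applied to specific methods in Section 6. Section 7 gives conclusions and open questions.

## 2. Ball centers and efficient solutions

The symbol $\leqq$ denotes the componentwise order, $\mathbf 1$ is a vector of ones, $\|\cdot\|$ is the Euclidean norm, and $u_+=\max\{u,0\}$. The *size* of rational data is their binary encoding length. Consider the problem

$$\max\ cx\quad \text{s.t.}\quad x\in\mathcal X=\{x\in\mathbb R^n\mid Ax\leqq b\},\tag{2.1}$$

where $\mathcal X$ is bounded with nonempty interior, and $c$ and the rows $A_1,\dots,A_m$ of $A$ are unit vectors. Let $\theta^*$ be the optimal value, and put

$$\delta(x)=\min_i\,(b_i-A_ix),\qquad \mathcal X(\theta)=\{x\in\mathcal X\mid cx\geqslant\theta\}.$$

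For $x\in\mathcal X$, the closed ball $B(x,\delta(x))$ is the largest ball in $\mathcal X$ centered at $x$.

**Definition 2.1.** A *ball center* of a polytope is the center of a largest ball contained in it. A *center* of problem (2.1) is a weak efficient solution of $\max_{x\in\mathcal X}(cx,\delta(x))$. Thus $x\in\mathcal X$ is a center if no $x'\in\mathcal X$ satisfies both $cx'>cx$ and $\delta(x')>\delta(x)$.

Every ball center of $\mathcal X$ is a center. The next lemma shows that both usual forms of centering also produce centers.

**Lemma 2.2.** *Let $\theta<\theta^*$.*

(a) *Every ball center $x$ of $\mathcal X(\theta)$ is a center with $cx>\theta$. Moreover, either $cx-\delta(x)\leqslant\theta$ or $x$ is a ball center of $\mathcal X$.*

(b) *If $cx^0\leqslant\theta$ for a ball center $x^0$ of $\mathcal X$, then every maximizer of $\delta$ on $\{x\in\mathcal X\mid cx=\theta\}$ is a center.*

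*Proof.* (a) The point $x$ maximizes $\min\{\delta(x),cx-\theta\}$, and the maximum is positive. This gives the first assertion. If $cx-\theta>\delta(x)$, then $x$ is a local, and hence global, maximizer of the concave function $\delta$.

(b) Let $x$ be a maximizer, and suppose that $cx'>\theta$ and $\delta(x')>\delta(x)$. The segment from $x^0$ to $x'$ contains a point with objective value $\theta$. By concavity, $\delta$ is at least $\delta(x')$ at that point, which is a contradiction. □

## 3. A class of ball center methods

### 3.1. Search directions

The directions used by sphere methods are combinations of $c$ and the facet normals, with coefficients formed from inner products. Let $E=(c^T,A_1^T,\dots,A_m^T)$.

**Definition 3.1.** Fix $m$ and $n$. A *rule* is a matrix $\Lambda$ with $m+1$ rows whose entries are integer polynomials in the entries of $E^TE$. Its *search space* $V_\Lambda$ is the column space of $E\Lambda$.

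The *rank* of the rule is the maximum of $\dim V_\Lambda$ over all choices of $m+1$ unit vectors in $\mathbb R^n$. Its *width* is the least $s$ such that this maximum is attained by unit vectors spanning at most $s$ dimensions.

A family of rules has *complexity at most $K$* if it has at most $2^K$ members, and all its polynomials have degree at most $K$ and coefficients of absolute value at most $2^K$. Every family is assumed to contain the zero rule.

Each column of $E\Lambda$ is a sum of terms, each of which is a data vector multiplied by an integer and by some inner products. We say that the column has *order at most $a$* if each term involves at most $a$ distinct rows of $A$. For example, $c$ has order zero. The direction $\sum_{i\in I}(c-(cA_i^T)A_i)$ has order at most one for every index set $I$.

**Lemma 3.2.** *If the orders of the columns of a rule sum to at most $s-1$, then its width is at most $s$.*

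*Proof.* We may assume that the rank is positive. Choose data attaining the rank, and a nonzero minor of $E\Lambda$ of that order. As a function of the data, this minor is a sum of terms, each depending on at most $s-1$ rows of $A$.

For $I\subseteq\{1,\dots,m\}$, let $M(I)$ be the value of the minor after every row outside $I$ has been replaced by $c$. Choose a minimal $I$ with $M(I)\neq0$. If $|I|\geqslant s$, then
$$\sum_{I'\subseteq I}(-1)^{|I\setminus I'|}M(I')=0,$$
because each term is independent of some row in $I$. By minimality the left side equals $M(I)$, which is a contradiction. Hence $|I|\leqslant s-1$, and the modified data attain the rank and span at most $s$ dimensions. □

### 3.2. The general method

**Algorithm 1.**

**Input:** Problem (2.1), a positive integer $k$ called the *memory*, and a family $\mathcal R$ of rules.

**Step 1.** Let $x^0$ be a ball center of $\mathcal X$, and set $j:=0$.

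**Step 2.** Set $\theta_j:=\max_{i\leqslant j}cx^i$. Either stop, or choose $x^{j+1}\in\mathcal X$ by one of the following moves.

- *Centering.* Take a ball center of $\mathcal X$, or any center $x$ with $cx-\delta(x)\leqslant\theta_j$.
- *Local search.* Take any feasible point of $B(x^i,\delta(x^i))+V_\Lambda$, where $i\leqslant j$ and $\Lambda\in\mathcal R$.
- *Extrapolation.* Take any feasible point of $H+V_\Lambda$, where $\Lambda\in\mathcal R$ and $H$ is the affine hull of at most $k$ centers among $x^0,\dots,x^j$.

**Step 3.** Set $j:=j+1$ and go to Step 2.

**Output:** The best point found.

There is no restriction on how the choices are made. All earlier points may be stored, and the memory limits only the number of centers combined in one move. By Lemma 2.2, computing a ball center of $\mathcal X(\theta)$, for $\theta\leqslant\theta_j$ and $\theta<\theta^*$, is a centering move.

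## 4. Constructing a polytope with a prescribed path of centers

**Definition 4.1.** A *circuit* with $d$ gates is a list of functions $\varphi_l(y_0,\dots,y_{l-1})$, $l=1,\dots,d$, each of which is the maximum of two rational affine functions. Its *curve* $y(t)\in\mathbb R^{d+1}$ is defined by
$$y_0(t)=t,\qquad y_l(t)=\varphi_l(y_0(t),\dots,y_{l-1}(t)).$$
The circuit is *$(k,\sigma,\rho)$-blocking* if, for all $t_1,\dots,t_k\in[0,1]$ and every affine combination $\bar y$ of $y(t_1),\dots,y(t_k)$,
$$\bar y_l\geqslant\varphi_l(\bar y)-\rho\quad(l=1,\dots,d)\qquad\Longrightarrow\qquad \bar y_0\leqslant\max_i t_i+\sigma .$$

We first make the curve the solution path of a parametric LP.

**Lemma 4.2.** *For every circuit there are a polytope $Q=\{\xi\in\mathbb R^{d+1}\mid B\xi\leqq\mathbf 1\}$ with $2d+2$ inequalities, a linear form $h$, a point $y^\circ$ with $y^\circ_0=3$, and a number $S\geqslant1$, all of size polynomial in that of the circuit, with the following properties.*

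(a) *On $Q$ we have $\xi_0\geqslant-3$ and $|h\xi|\leqslant1/4$.*

(b) *For $t\in[0,1]$, the point $g(t)=y(t)-y^\circ$ is the unique minimizer of $h$ on $\{\xi\in Q\mid\xi_0\geqslant t-3\}$.*

(c) *If $\eta\geqslant0$ and $y-y^\circ\in(1+\eta)Q$, then $y_l\geqslant\varphi_l(y)-\eta S$ for $l=1,\dots,d$.*

*Proof.* Let the integer $L\geqslant1$ bound the absolute values of the coefficients of the circuit. Put
$$\beta=\frac1{3L+1},\qquad \tilde hy=\sum_{l=0}^d\beta^ly_l,\qquad |y|_\beta=\sum_{l=0}^d\beta^l|y_l|.$$
Suppose that $y_0\geqslant t$ and $y_l\geqslant\varphi_l(y)$ for all $l\geqslant1$. Set $\Delta=y-y(t)$, $f_0=y_0-t$ and $f_l=y_l-\varphi_l(y)$. Then $|\Delta_l-f_l|\leqslant L\sum_{i<l}|\Delta_i|$, and so
$$|\Delta-f|_\beta\leqslant\frac{L\beta}{1-\beta}|\Delta|_\beta=\frac13|\Delta|_\beta .$$
Since $f$ is nonnegative, it follows that
$$\tilde h(y-y(t))\geqslant|f|_\beta-|\Delta-f|_\beta\geqslant\tfrac13|y-y(t)|_\beta.\tag{4.1}$$

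Define $y^\circ_0=3$ and $y^\circ_l=\varphi_l(y^\circ)+1$, and consider the $2d+2$ linear inequalities
$$y_0\geqslant0,\qquad y_l\geqslant\varphi_l(y)\quad(l=1,\dots,d),\qquad \tilde hy\leqslant\tilde hy^\circ+1.$$
They hold strictly at $y^\circ$. By (4.1) with $t=0$, their solution set is bounded. By (4.1) with $y=y^\circ$, it contains $y(t)$ for $t\in[0,1]$.

Substitute $y=y^\circ+\xi$ and divide each inequality by its slack at $y^\circ$. This defines $Q$. Let $S$ be the largest of these slacks, and let
$$h=\frac{\tilde h}{4\,(1+\tilde hy^\circ-\tilde hy(0))}.$$
Properties (a) and (b) follow from (4.1) and the defining inequalities. Dilating $Q$ by $1+\eta$ relaxes each original inequality by $\eta$ times its slack at $y^\circ$, which gives (c).

The point $y^\circ$ is obtained by $d$ successive rational affine operations. Hence all the data have polynomial size. □

We now add $s$ variables and write points of $\mathbb R^n$ as $(Y,z)\in\mathbb R^{d+1}\times\mathbb R^s$. In the rest of this section,
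$$s\geqslant4,\qquad n=d+1+s,\qquad m=(2d+2)+(s+1)=2n-s+1,$$
and $\mathcal R$ is a family of complexity at most $K$ whose rules have width at most $s$.

**Lemma 4.3.** *There are rational unit vectors $w^\circ$, $u^\circ_1,\dots,u^\circ_{2d+2}$, $v^\circ_1,\dots,v^\circ_{s+1}$ in $\mathbb R^s$ and a rational $\tau\in(0,\frac1{4s}]$, of size polynomial in $n$ and $K$, with the following properties.*

(a) *$\max_i v_i^\circ z\geqslant\frac3{4s}\|z\|$ for all $z\in\mathbb R^s$.*

(b) *Suppose that the unit vectors $c,A_1,\dots,A_m$ lie within distance $\tau$ of the vectors $(0,w^\circ)$, $(0,u_i^\circ)$, $(0,v_i^\circ)$, in this order. Then $\|Y\|\leqslant\|z\|$ for all $\Lambda\in\mathcal R$ and all $(Y,z)\in V_\Lambda$.*

*Proof.* Parametrize each of the $m+1$ unit vectors in $\mathbb R^s$ by inverse stereographic projection. A regular simplex inscribed in the unit sphere has inradius $1/s$. Choose a cube of parameter values, with rational vertices of polynomial size, on which the vectors $v_i^\circ$ stay within $1/(4s)$ of the vertices of such a simplex. Then (a) holds throughout the cube.

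Consider a rule of rank $q\geqslant1$. By the width assumption and orthogonal invariance, its rank is attained by data in $\{0\}\times\mathbb R^s$. Hence some $q\times q$ minor in the last $s$ rows of $E\Lambda$ does not vanish identically on such data. After denominators are cleared, this minor is a nonzero polynomial in the parameters, of degree $\mathrm{poly}(n,K)$.

The product of these polynomials over $\mathcal R$ has degree at most $2^K\mathrm{poly}(n,K)$. It cannot vanish on a grid that has more points in each coordinate direction than its degree. Therefore the cube contains a rational point of polynomial size at which all the chosen minors are nonzero. This point defines the required vectors.

For a given rule, consider the $q$ columns containing its chosen minor. Their first $d+1$ rows vanish. Their last $s$ rows form a rational matrix of rank $q$ and polynomial size, so its least singular value is at least $2^{-\mathrm{poly}(n,K)}$. As functions of unit data, all entries have Lipschitz constants at most $2^{\mathrm{poly}(n,K)}$.

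Thus there is $\tau=2^{-\mathrm{poly}(n,K)}$ such that, for all data as in (b), the norm of the upper block is smaller than the least singular value of the lower block. The $q$ columns are then independent. They span $V_\Lambda$, because $q$ is its largest possible dimension. This proves (b). □

Fix a $(k,\sigma,\rho)$-blocking circuit, with rational $\sigma,\rho\in(0,1]$, and put
$$\varepsilon=\min\Big\{\frac\sigma7,\ \frac{\rho}{10sS}\Big\}.$$
For a small rational $\gamma\in(0,\varepsilon]$, consider the problem

$$\begin{array}{rll}
\max & \gamma Y_0+wz\\
\text{s.t.}&\gamma^2B_iY+u_iz\leqslant1,& i=1,\dots,2d+2,\\
&\varepsilon\gamma^2hY+v_iz\leqslant\varepsilon,& i=1,\dots,s+1.
\end{array}\tag{4.2}$$

We choose $\gamma$ so that the $Y$-parts of the objective and of all rows have norm at most $\tau/4$. We then choose $w,u_i,v_i$ within $\tau/2$ of $w^\circ,u_i^\circ,v_i^\circ$ so that the objective and all rows have norm exactly one.

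These choices can be made rational and of polynomial size. Indeed, for a rational $R\in[1-\tau^2/16,1]$ and a unit vector $u^\circ$, we need a rational vector of squared norm $R$ within $\tau/4$ of $\sqrt R\,u^\circ$. Since $s\geqslant4$, Lagrange's four-square theorem gives a rational vector $u^*$ of polynomial size with $\|u^*\|^2=R$. After a change of sign, we may assume that $\|u^*-\sqrt R\,u^\circ\|\geqslant1$. Now reflect $u^*$ in the hyperplane orthogonal to a sufficiently accurate rational approximation of $u^*-\sqrt R\,u^\circ$.

Lemma 4.3(b) applies to (4.2), and
$$\max_i v_iz\geqslant\frac{\|z\|}{2s}\qquad\text{for all } z.\tag{4.3}$$
For $x=(Y,z)$, write $\xi=\gamma^2Y$ and define the *level* of $x$ by
$$\lambda(x)=3+\gamma\,cx=3+\xi_0+\gamma\,wz.$$
The origin is an interior feasible point of level 3.

**Lemma 4.4.** *Problem (4.2) has the following properties.*

(a) *Every feasible point satisfies $\|z\|\leqslant3s\varepsilon$, $\delta(x)\leqslant2\varepsilon$ and $\xi\in2Q$. In particular, $\mathcal X$ is bounded.*

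(b) *The ball center $x^0$ of $\mathcal X$ is unique, and $0\leqslant\lambda(x^0)\leqslant6\varepsilon$.*

(c) *If $x$ is a center with $\lambda(x)\leqslant1$, then there is $t\in[0,\lambda(x)]$ such that*
$$z=0,\qquad \xi=(1-\delta(x))\,g(t),\qquad \delta(x)=\varepsilon(1-h\xi).$$

*Proof.* Let $x$ be feasible, and write $\delta=\delta(x)$ and $\zeta=\|z\|$. The constraints and (4.3) give
$$B\xi\leqq(1-\delta+\zeta)\mathbf 1,\qquad \delta+\frac\zeta{2s}\leqslant\varepsilon(1-h\xi).\tag{4.4}$$

(a) Since $Q$ is bounded, $1-\delta+\zeta\geqslant0$ and $\xi\in(1-\delta+\zeta)Q$. Put $h_0=hg(0)=\min_Qh\in[-\frac14,0]$. Then $h\xi\geqslant(1-\delta+\zeta)h_0$, and (4.4) yields
$$(1-\varepsilon h_0)\,\delta+\Big(\frac1{2s}+\varepsilon h_0\Big)\zeta\leqslant\varepsilon(1-h_0).\tag{4.5}$$
As $\varepsilon\leqslant1/(10s)$, we obtain $\delta\leqslant2\varepsilon$ and $\zeta\leqslant3s\varepsilon\leqslant3/10$. Hence $\xi\in2Q$.

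(b) By (4.5), $\delta\leqslant\delta_0:=\varepsilon(1-h_0)/(1-\varepsilon h_0)$. Equality forces $z=0$ and, by Lemma 4.2(b), $\xi=(1-\delta_0)g(0)$. Substitution shows that this point attains $\delta_0$. Its level is $3\delta_0\leqslant6\varepsilon$.

(c) Since $\lambda(x)\leqslant1$, we have $\xi_0\leqslant-1$. Suppose that $\zeta>0$, and define $x'$ by $\xi'=(1-2\zeta)\xi$ and $z'=0$. Using (4.4) and $|h\xi|\leqslant1/2$, we get
$$\begin{aligned}
B_i\xi'&\leqslant(1-2\zeta)(1-\delta+\zeta)<1-\delta,\\
\varepsilon(1-h\xi')&\geqslant\delta+\frac{\zeta}{2s}-\varepsilon\zeta>\delta,\\
\lambda(x')-\lambda(x)&\geqslant2\zeta-\gamma\zeta>0.
\end{aligned}$$
This is impossible for a center. Hence $z=0$.

Now $\xi/(1-\delta)\in Q$, so $t=3+\xi_0/(1-\delta)$ lies in $[0,\lambda(x)]$. Put $\xi''=(1-\delta)g(t)$. Then $\xi''_0=\xi_0$, and Lemma 4.2(b) gives
$$\varepsilon(1-h\xi'')\geqslant\varepsilon(1-h\xi)\geqslant\delta .$$
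Suppose that one of these inequalities is strict. Multiplying $\xi''$ by a number slightly smaller than one, and keeping $z=0$, gives a point with all slacks greater than $\delta$ and with a higher level. This is again impossible. Thus both are equalities, and the uniqueness in Lemma 4.2(b) gives $\xi=\xi''$. □

**Theorem 4.5.** *Every run of Algorithm 1 on problem (4.2), with memory $k$ and family $\mathcal R$, satisfies $\lambda(x^j)\leqslant1$ for all $j\leqslant1/(3\sigma)$.*

*Proof.* Let $\lambda_j=\max_{i\leqslant j}\lambda(x^i)$. We show that $\lambda_j\leqslant1$ implies $\lambda_{j+1}\leqslant\lambda_j+2\sigma$. Since $\lambda_0\leqslant\sigma$, induction then gives $\lambda_j\leqslant(2j+1)\sigma\leqslant1$ in the stated range.

A centering move returns $x^0$ or a point with $cx\leqslant\theta_j+\delta(x)$. It raises the best level by at most $\gamma$.

A local search returns $x'+v$, where $x'\in B(x^i,\delta(x^i))\subseteq\mathcal X$ and $v\in V_\Lambda$. By Lemma 4.4(a), the $z$-part of $v$ has norm at most $3/5$. By Lemma 4.3(b), $\|v\|\leqslant1$. Hence the best level rises by at most $2\gamma$.

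An extrapolation returns $x=\bar x+v$, where $v\in V_\Lambda$ and $\bar x$ is an affine combination of at most $k$ earlier centers. Let $\alpha_i$ be the coefficients. Let $\delta_i$ be the radii of these centers, and let $t_i\leqslant\lambda_j$ be their parameters from Lemma 4.4(c).

The $z$-part of $\bar x$ is zero, so $v$ and $x$ have the same $z$-part. Therefore $\|v\|\leqslant6s\varepsilon\leqslant1$. Since $x$ is feasible and all rows are unit vectors, $\bar\xi\in(1+6s\varepsilon)Q\subseteq2Q$. By Lemma 4.4(c),
$$\bar\delta:=\sum_i\alpha_i\delta_i=\varepsilon(1-h\bar\xi)\in[0,2\varepsilon].$$
Consequently,
$$\hat y:=y^\circ+\frac{\bar\xi}{1-\bar\delta}=\sum_i\frac{\alpha_i(1-\delta_i)}{1-\bar\delta}\,y(t_i)$$
is an affine combination of the points $y(t_i)$, and $\hat y-y^\circ\in(1+10s\varepsilon)Q$.

As $10s\varepsilon S\leqslant\rho$, Lemma 4.2(c) and the blocking property give $\hat y_0\leqslant\lambda_j+\sigma$. Finally,
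$$\lambda(x)\leqslant\lambda(\bar x)+\gamma=(1-\bar\delta)\hat y_0+3\bar\delta+\gamma\leqslant\lambda_j+\sigma+7\varepsilon\leqslant\lambda_j+2\sigma.\qquad\square$$

## 5. Main results

It remains to find a small blocking circuit with a very small $\sigma$. Fix integers $k\geqslant1$ and $D\geqslant2$, and put
$$N=2^D,\qquad G=kD\min\{k,D\}.$$
The integers $0,\dots,N$ are called *nodes*. For a node $\nu$, let $\psi_\nu(t)=(1-|Nt-\nu|)_+$. For $t\in[0,1]$, at most two of these values are nonzero, and
$$\sum_\nu\psi_\nu(t)=1,\qquad\sum_\nu\nu\,\psi_\nu(t)=Nt.\tag{5.1}$$
An affine combination of $k$ points of a curve thus determines signed weights on at most $2k$ nodes. Our circuit will contain nonnegative gates that detect the negative weights.

Set
$$(J,r)=\begin{cases}(2,\ 12kD)&\text{if }k\leqslant D,\\ (2k,\ 48D)&\text{if }k>D.\end{cases}$$
Let $q$ be the power of two with $512k\leqslant q<1024k$. By Bertrand's postulate, there is a prime $P$ with $q^r<P<2q^r$.

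**Lemma 5.1.** *There is a polynomial $\pi$ of degree less than $J$, with coefficients in $\{0,\dots,P-1\}$, such that the lowest $r$ base-$q$ digits $\chi_1(\nu),\dots,\chi_r(\nu)$ of $\pi(\nu)\bmod P$ satisfy*
$$\sum_{l=1}^r\big(|U|-|\chi_l(U)|\big)<3D|U|\tag{5.2}$$
*for every nonempty set $U$ of at most $J$ nodes.*

*Proof.* Choose the coefficients independently and uniformly, and let $|U|=j\leqslant J$. Since $P>N$, the $j$ values of $\pi$ on $U$ are independent and uniform modulo $P$. For each node, every string of $r$ digits has probability at most $2q^{-r}$. Hence the probability that (5.2) fails is at most $2^j$ times the corresponding probability for independent uniform digits.

Expose such independent digits one at a time. Each repeats an earlier digit in the same position with conditional probability at most $j/q$. The left side of (5.2) counts these repetitions. Since $rj\leqslant96kD$, the probability of at least $3Dj$ repetitions is at most
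$$\binom{rj}{3Dj}\Big(\frac jq\Big)^{3Dj}\leqslant\Big(\frac{\mathrm e\,rj}{3Dq}\Big)^{3Dj}\leqslant2^{-6Dj}.$$
The probability that (5.2) fails for some $U$ is therefore at most
$$\sum_{j\geqslant1}(N+1)^j\,2^j\,2^{-6Dj}<1.\qquad\square$$

Fix such a polynomial. If $k\leqslant D$, a *test* is a set of nodes of the form
$$\{\nu\mid\chi_l(\nu)=a\},\qquad 1\leqslant l\leqslant r,\quad 0\leqslant a<q.$$
If $k>D$, a *test* is the intersection of such a set with one of the classes
$$\mathcal N_{i,a'}=\{\nu\mid\lfloor\nu/2^i\rfloor\equiv a'\pmod 8\},\qquad 0\leqslant i\leqslant D,\quad0\leqslant a'<8.$$
In both cases there are $O(G)$ tests.

**Lemma 5.2.** *There is a circuit with $O(G)$ gates and size polynomial in $G$ with the following property. For every test $F$, some gate has a nonnegative gate function and takes the value $\sum_{\nu\in F}\psi_\nu(t)$ along the curve for $t\in[0,1]$.*

*Proof.* Affine combinations of earlier values cost no gates, and $u_+$ and $|u|$ cost one gate each. If $u$ is within $1/4$ of an integer $u'$, and $M$ is an integer, then
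$$\big(2(u-M)+\tfrac32\big)_+-\big(2(u-M)+\tfrac12\big)_+$$
equals $1$ for $u'\geqslant M$ and $0$ otherwise. Successive comparisons and subtractions therefore extract the binary digits of $u'\in[0,2^R)$ with $2R$ gates. In the same way, $2R$ gates reduce an integer in $[0,2^RP)$ modulo $P$. The product of a binary digit $f$ and a number $u\in[0,P]$ is $(u-P(1-f))_+$.

We build one subcircuit for each $\iota\in\{0,1,2,3\}$. It first computes
$$\Psi_\iota(t)=\sum_{\nu\equiv\iota\ (\mathrm{mod}\ 4)}\psi_\nu(t)=\big(1-\operatorname{dist}(Nt-\iota,4\mathbb Z)\big)_+ .$$
To do so, start with $u=|Nt-\iota|\in[0,N]$ and replace $u$ by $|u-2^i|$ for $i=D-1,\dots,2$. This preserves the distance to $4\mathbb Z$ and ends with $u\in[0,4]$. Then $\Psi_\iota=(|u-2|-1)_+$.

Suppose that $\Psi_\iota(t)>0$. There is a unique node $\nu\equiv\iota\pmod 4$ with $|Nt-\nu|<1$, and $(Nt-\iota)/4$ is within $1/4$ of the integer $(\nu-\iota)/4$. Hence $O(D)$ gates extract the binary digits of $\nu$. Horner's scheme computes $\pi(\nu)\bmod P$ with $O(JD)$ gates, since each multiplication by $\nu$ and each reduction needs $O(D)$ gates. Another $O(r\log q)$ gates extract the digits $\chi_l(\nu)$.

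For each test $F$, a constant number of further gates compute
$$f_F=\Big(1-|\chi_l(\nu)-a|-\big|(\lfloor\nu/2^i\rfloor\bmod8)-a'\big|\Big)_+,$$
where the last absolute value is omitted if $k\leqslant D$. This is the indicator of $\nu\in F$.

If $\Psi_\iota(t)=0$, the intermediate values need not be integers, but the formula still gives $f_F\leqslant1$. Thus, in all cases,
$$(\Psi_\iota+f_F-1)_+=\sum_{\nu\in F,\ \nu\equiv\iota\ (\mathrm{mod}\ 4)}\psi_\nu(t).$$
The required gate is the positive part of the sum of these four values.

The number of gates is $O(JD+r\log q+G)=O(G)$, and every coefficient has $O(D+r\log q)$ bits. □

**Lemma 5.3.** *The circuit of Lemma 5.2 is $(k,\sigma,\rho)$-blocking for $\sigma=4/N$ and $\rho=1/(64kN)$.*

*Proof.* Let $\bar y=\sum_i\alpha_iy(t_i)$ satisfy the hypothesis in Definition 4.1. Put $\omega_\nu=\sum_i\alpha_i\psi_\nu(t_i)$, and let $U$ be the set of nodes with $\psi_\nu(t_i)>0$ for some $i$. Then $|U|\leqslant2k$, and Lemma 5.2 gives
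$$\sum_{\nu\in F}\omega_\nu\geqslant-\rho\qquad\text{for every test }F.\tag{5.3}$$
Let $\mu=2+\max U$, and put $\Delta_\nu=\mu-\nu\in[2,2N]$ for $\nu\in U$. It suffices to prove that
$$\sum_{\nu\in U}\omega_\nu\Delta_\nu\geqslant-1.\tag{5.4}$$
Indeed, (5.1) and (5.4) give $N\bar y_0\leqslant\mu+1\leqslant N\max_it_i+4$.

*Case 1: $k\leqslant D$.* By (5.2), two distinct nodes agree in fewer than $6D$ digit positions. Since $(2k-1)6D<r$, each $\nu\in U$ is the only member of $U$ in some test. Thus $\omega_\nu\geqslant-\rho$ by (5.3), and the sum in (5.4) is at least $-4kN\rho\geqslant-1$.

*Case 2: $k>D$.* Write $\omega_\nu^-=(-\omega_\nu)_+$. We first show that every set $U'=U\cap\mathcal N_{i,a'}$ satisfies
$$\sum_{\nu\in U'}\omega_\nu^-\leqslant\sum_{\nu\in U'}\Big(\frac{|\omega_\nu|}{16}+\rho\Big).\tag{5.5}$$
Order $U'$ by nonincreasing $|\omega_\nu|$. Call a pair $(\nu,l)$ a *repetition* if an earlier node of $U'$ has the same $l$th digit, and give it the weight $|\omega_\nu|$. By (5.2), the first $j$ nodes account for at most $3Dj=rj/16$ repetitions. Summation by parts shows that the total weight of the repetitions is at most $\frac r{16}\sum_{\nu\in U'}|\omega_\nu|$.

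For each $l$, divide $U'$ into nonempty groups according to the $l$th digit. In every group, the sum of the numbers $\omega_\nu^-$ is at most $\rho$ plus the weight of the repetitions in that group. This is immediate if the first node of the group has $\omega_\nu\geqslant0$. Otherwise, every node of the group with $\omega_\nu>0$ gives a repetition, and the assertion follows from (5.3). There are at most $r|U'|$ groups in all. Summing over them and dividing by $r$ proves (5.5).

For $\nu\in U$, let $W_\nu$ be the sum of $2^i$ over those $i\in\{0,\dots,D\}$ for which
$$\lfloor\mu/2^i\rfloor-\lfloor\nu/2^i\rfloor\not\equiv0,1\pmod8.$$
An index with $2^i\geqslant\Delta_\nu$ does not contribute, since the difference is then $0$ or $1$. The index with $2^{i+1}\leqslant\Delta_\nu<2^{i+2}$ does contribute, since the difference is then $2$, $3$ or $4$. Hence
$$\Delta_\nu/4\leqslant W_\nu\leqslant2\Delta_\nu.\tag{5.6}$$

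Multiply (5.5) by $2^i$, and sum over all $(i,a')$ with $\lfloor\mu/2^i\rfloor-a'\not\equiv0,1\pmod8$. This gives
$$\sum_{\nu\in U}\omega_\nu^-W_\nu\leqslant\sum_{\nu\in U}\Big(\frac{|\omega_\nu|}{16}+\rho\Big)W_\nu.$$
By (5.6), $\sum_{\nu\in U}\omega_\nu^-\Delta_\nu\leqslant\sum_{\nu\in U}(\frac12|\omega_\nu|+8\rho)\Delta_\nu$. Since $\omega_\nu=|\omega_\nu|-2\omega_\nu^-$, we conclude that
$$\sum_{\nu\in U}\omega_\nu\Delta_\nu\geqslant-16\rho\sum_{\nu\in U}\Delta_\nu\geqslant-64kN\rho=-1.\qquad\square$$

We can now prove the main theorem.

**Theorem 5.4.** *There is an absolute constant $\kappa$ with the following property. Let $n,s,k,D,K$ be positive integers with $s\geqslant4$, $D\geqslant2$ and*
$$n-s\geqslant\kappa\,kD\min\{k,D\}.$$
*Let $m=2n-s+1$, and let $\mathcal R$ be a family of complexity at most $K$ whose rules have width at most $s$. Then there is a rational instance of problem (2.1), of size polynomial in $n$ and $K$, such that $cx^0<\theta^*$ and every run of Algorithm 1 with memory $k$ and family $\mathcal R$ satisfies*
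$$\theta^*-\theta_j\geqslant\tfrac23\,(\theta^*-cx^0)\qquad\text{for all }j\leqslant2^D/12.$$

*Proof.* Choose $\kappa$ so that the circuit of Lemma 5.2 has at most $\kappa G-1$ gates. Append gates equal to $(y_0)_+$ until there are exactly $d=n-s-1$. This preserves the blocking property of Lemma 5.3. The corresponding problem (4.2) has size polynomial in $n$ and $K$.

By Theorem 4.5, the level is at most 1 during the first $\lfloor N/12\rfloor$ moves. The optimal level $\lambda^*$ is at least 3, and the initial level lies in $[0,1]$. Therefore the remaining fraction of the initial gap is at least $(\lambda^*-1)/\lambda^*\geqslant2/3$. □

**Corollary 5.5.** *Let $s=\lfloor n/2\rfloor$ and $m=2n-s+1$. Suppose that $\mathcal R$ has complexity polynomial in $n$ and that its rules have width at most $s$. If $n/k$ exceeds an absolute constant, there is an instance of size polynomial in $n$ on which Algorithm 1 needs*
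$$2^{\Omega(\max\{n/k^2,\ \sqrt{n/k}\})}$$
*moves to halve the initial gap. In particular, the number of moves is superpolynomial in the size of the instance if $k=o(n/\log^2n)$.*

*Proof.* Apply Theorem 5.4 with $D=\big\lfloor\max\{n/(2\kappa k^2),\sqrt{n/(2\kappa k)}\}\big\rfloor$. If $k=o(n/\log^2n)$, then $D/\log n\to\infty$. □

The next result shows that the restriction on the memory is nearly the best possible.

**Theorem 5.6.** *With memory $n+1$ and only the zero rule, Algorithm 1 can solve every instance of problem (2.1) in at most $2n$ moves.*

*Proof.* Let $H$ be the affine hull of $x^0$ and the points obtained by centering. We maintain the property that the best value $\theta$ found so far is the maximum of $cx$ on $\mathcal X\cap H$. This holds initially, when $H=\{x^0\}$.

If $\theta<\theta^*$, compute a ball center of $\mathcal X(\theta)$. By Lemma 2.2, its objective value exceeds $\theta$, so it lies outside $H$. Enlarge $H$, and maximize $cx$ on $\mathcal X\cap H$ by one extrapolation. Each such pair of moves raises $\dim H$ by one, so at most $n$ pairs occur. □

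**Remark 5.7.** Theorem 5.6 bounds the number of moves, not the running time, since its last move may be as hard as the original problem. Some restriction on the width is also necessary in Theorem 5.4, because a search over the span of $n$ independent facet normals solves the problem in one move.

## 6. Examples

**Example 6.1.** Consider the following directions:

- the objective vector $c$ and the facet normals $A_i$;
- the projections $c-(cA_i^T)A_i$;
- sums of facet normals, or of these projections, over arbitrary index sets.

They include the basic descent directions of the sphere methods [16, 17], except for the line through two centers, which is an extrapolation. Each has order at most one. Let $s=\lfloor n/2\rfloor$, and let $\mathcal R$ consist of the zero rule and all rules whose columns are $c$ and at most $s-1$ of these directions. This family has complexity $O(n^2)$. By Lemma 3.2, its rules have width at most $s$.

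A descent phase may start from $k$ centers, use $c$ and $s-1$ of these directions, and form arbitrary affine combinations of its trial points. Its final point is still obtained by a single extrapolation. Table 1 lists the resulting worst-case bounds.

**Table 1.** Number of moves for the family in Example 6.1.

| Memory $k$ | Number of moves |
|---|---|
| constant | at least $2^{\Omega(n)}$ |
| $\lfloor\sqrt n\rfloor$ | at least $2^{\Omega(n^{1/4})}$ |
| $\lfloor n/\log^3n\rfloor$ | at least $n^{\Omega(\sqrt{\log n})}$ |
| $n+1$ | at most $2n$, with suitable choices |

In particular, consider a sphere method with exact centering that makes polynomially many line searches per iteration, each along a listed direction or along the line through two centers. It needs exponentially many iterations in the worst case. Hence an $O(m)$ bound, such as the one stated in [14, 15], cannot hold for any version confined to these steps.

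**Example 6.2.** Fix a precision $R\geqslant1$ that is polynomial in $n$. Every direction $a_0c+\sum_ia_iA_i$ with integers $|a_i|\leqslant2^R$ has order at most one. Adding all these directions to Example 6.1 gives a family of complexity $O(n^2R)$, so Table 1 remains valid. Thus the coefficients of a direction may be computed in any way from the slacks and the history of the run, provided that they are rounded to this precision. The precision must be fixed before the instance is chosen.

**Example 6.3.** Consider a MOLP problem with objective rows $C_1,\dots,C_p$ that are positive on $\mathcal X$, and a weighted target vector $\hat t>0$. The algorithm of Dehmiry and Yaghoobi [7] computes a ball center of
$$\{x\in\mathcal X\mid C_ix\geqslant\theta\hat t_i,\ i=1,\dots,p\}.$$
It then raises $\theta$ to the best value of $\min_iC_ix/\hat t_i$ at $2n+1$ points of the inscribed ball.

Take an instance from Theorem 5.4, put $C_1=c$, and choose any further objectives with $C_ic^T>0$. Translating $\mathcal X$ far enough in the direction $c^T$ makes all the objectives positive on it. Such a translation does not affect Theorem 5.4. Now choose the ratios $\hat t_i/\hat t_1$, $i\geqslant2$, so small that
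$$\min_iC_ix/\hat t_i=cx/\hat t_1\qquad\text{for all } x\in\mathcal X.$$
The polytopes of the algorithm are then the sets $\mathcal X(\theta\hat t_1)$. With exact centers, each iteration consists of one centering move and one local search. The lower bounds therefore hold for this algorithm with any number of objectives. They remain valid if the other moves of Algorithm 1, formed from $c$ and $A$, are added to it.

## 7. Conclusion

We have located the memory needed for polynomially many moves, up to a factor of order $\log^2n$, in a broad class of ball center methods. With rules of width at most $n/2$ and polynomial complexity, combining $o(n/\log^2n)$ centers is not enough, whereas combining $n+1$ centers is. The hard problems have fewer than $2n$ constraints and polynomial size, and it takes superpolynomially many moves even to halve their initial gap.

The lower bounds do not cover methods that rescale the space, extrapolate freely through approximate centers, or accumulate an unbounded number of centers in a single direction. These are natural places to look for a polynomial ball center method. It remains open whether memory $\lfloor n/2\rfloor$ suffices within the present class, and what the exact trade-off between memory and the number of moves is.
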